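\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\hel}{\mathsf{h}}

\title{Sequential Choice Bandits with Feedback:\\ Square-Root Regret for Every Patience Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret, up to logarithmic factors in the number $N$ of users, of the sequential choice bandit problem of Rangi, Franceschetti and Tran-Thanh. Each user has a hidden threshold, may signal whether an action exceeds it, and leaves when a patience budget $B$ runs out. The earlier regret bound is $\tilde O(N^{2/3}B^{2/3})$. It requires a threshold density bounded above and below, and a budget of order at least $\log N$. We prove a bound of $\tilde O(\sqrt N)$ for both hard and soft feedback. It holds for every threshold distribution and every budget, does not depend on $B$, and is measured against the exactly optimal policy. We also prove a lower bound of $\sqrt N/96$ for every budget. In particular, the previously claimed lower bound of order $N^{2/3}$ does not hold. Under the earlier assumptions, our rate is attained with a waiting time of $O((B+\log N)\log N)$ rounds.
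\end{abstract}

\section{Introduction}
A platform that sends notifications or shows advertisements earns more by doing more, until it passes what the user will tolerate. This limit differs from user to user. A user forgives a few excesses, sometimes complains about them, and eventually leaves. The platform must therefore learn about each user from a few signals, and about the population from one user to the next.

Rangi, Franceschetti and Tran-Thanh \cite{RFT} formalized this problem and concluded that learning the population costs about $N^{2/3}$ over $N$ users. We show that it costs about $\sqrt N$. The reason is that optimal policies retain many users whose thresholds lie where the platform needs information, and these users can be questioned late at almost no cost.

\subsection{Thresholds and patience}
User $n$ has a threshold $\theta_n\in(0,1)$, drawn independently from an unknown distribution $F$. In round $t$ of its interaction with this user, the platform chooses an action $y_n(t)\in[0,1]$. If $y_n(t)\le\theta_n$, the action is \emph{accepted} and earns $r(y_n(t))$. Here $r:[0,1]\to[0,1]$ is known, continuous and non-decreasing. Otherwise the action is a \emph{violation} and earns nothing. The user tolerates a known number $B\ge0$ of violations and leaves right after violation number $B+1$. The platform sees the departure.

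\subsection{Feedback models}
An accepted action produces a positive signal with probability $p_1$. A violation produces a negative signal with probability $p_2$. Otherwise the user is silent. These coins are independent, the pair $p=(p_1,p_2)$ is unknown, and rewards are not observed. \emph{Hard feedback} is the case $p=(1,1)$, and \emph{soft feedback} is the case $p\in(0,1)^2$. We treat both at once by allowing any $p\in[0,1]\times(0,1]$.

\subsection{Objective function}
Let $\gamma\in(0,1)$ be a known discount factor and let $T_n\le\infty$ be the round in which user $n$ leaves. The platform maximizes
\begin{equation}\label{eq:obj}
\mathbf E\sum_{n=1}^N\sum_{t=1}^{T_n}\gamma^{t-1}r(y_n(t))\mathbf 1(y_n(t)\le\theta_n).
\end{equation}
Users may be served in parallel. The \emph{waiting time} of a user is the number of rounds that pass before that user's first round. Throughout, $N\ge3$ and
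\[
H=\frac1{1-\gamma},\qquad L=\log N,\qquad M=\lceil\sqrt N\rceil,\qquad T=\lceil 2HL\rceil .
\]
Thus a user yields at most $H$, and $\gamma^T\le N^{-2}$.

\subsection{Key difficulties of the problem}
First, a good policy lets some users leave early, and their thresholds are then known only up to an interval. The data are censored in a way that depends on the policy. Second, under soft feedback the residual patience is hidden, so the optimal policy solves a partially observed problem. Third, the decision tree of a policy can grow exponentially with $B$, so a bound uniform in $B$ cannot come from counting its branches.

\subsection{Contributions}
The main theorem of \cite{RFT}, their Theorem 4, gives regret $O(N^{2/3}B^{2/3}\log^{2/3}N)$. It assumes a Lipschitz reward, a density bounded above and below, $p_1+p_2<1$, and $B=\Omega(\log N)$. Its benchmark stops personalizing at a resolution $\delta$, and its constant grows as $\delta\to0$.

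We remove these restrictions and prove, in Theorem~\ref{thm:main}, that
\[
R(N)\le C\,\frac{\log^{5/2}N}{(1-\gamma)^2}\sqrt{\frac N{p_2}}
\]
for an absolute constant $C$. Theorem~\ref{thm:lower} gives the lower bound $\sqrt N/96$. For fixed $\gamma$ and $p$, the minimax regret is therefore $\tilde\Theta(\sqrt N)$, uniformly in $B$. This also settles, up to logarithmic factors in $N$, the dependence on $B$ that \cite{RFT} left open. Theorem~\ref{thm:wait} shows that under their density assumption the new rate is compatible with a short waiting time.

\section{Related Work}
The model and the closest results are those of \cite{RFT}. Their algorithm locates the thresholds of about $N^{2/3}$ users and then stops learning about $F$. We know of no later improvement for their model. Their Theorem 5 asserts a lower bound of order $N^{2/3}$. Its proof invokes a lower bound for Lipschitz bandits, in which each user would supply one observation at one action. A platform that changes its action during a user's stay observes more than that. Theorem~\ref{thm:main} shows that the assertion fails when $r$ is known, as it is to their algorithm.

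Schmit and Johari \cite{SJ} study the case $B=0$. They show that a constant action is optimal, and our Lemma~\ref{lem:fatal} extends that observation. They obtain regret $O(\sqrt{N\log N})$ under a curvature assumption, following the pricing analysis of Kleinberg and Leighton \cite{KL}. They also point out that slowly raising the action reveals a threshold, which we use in our exploration set. Other sequential choice models, such as \cite{CS}, fix the sequence of actions before seeing the user's feedback.

Our setting is also related to pricing with richer feedback. Cesa-Bianchi, Gentile and Mansour \cite{CGM} obtain square-root regret for reserve prices, where the censoring is one-sided. Dai, Lin and Slivkins \cite{DLS} show that interval queries at dyadic scales are almost as informative as exact values, and that a seller can ask them almost for free by using menus. Short intervals also drive Birg\'e's estimator for interval-censored data \cite{Birge}. Our probes rest on the same principle. In \cite{DLS}, however, the benchmark is a single price and every customer answers the query. Here the benchmark is an adaptive policy, and only the users it has retained can answer. General results on monotone stochastic optimization with censored feedback \cite{AGNZ} depend polynomially on the support size, which in our discretization can be of order $\sqrt N$.

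Finally, we borrow several tools. Choosing one mixture of surviving policies that evaluates all of them is the idea of policy elimination \cite{Dudik}. The quantile coupling in Theorem~\ref{thm:frame} is in the spirit of revenue monotonicity arguments \cite{DHP}. The variance bound of our estimator is an effective resistance \cite{DS}, and we boost its confidence by a median of means \cite{NY}.

\section{Structure of the Optimal Personalized Strategy}\label{sec:structure}
We first study a finite version of the problem, to which Section~\ref{sec:alg} reduces the general one. There are types $0,\dots,K-1$ and actions $0,\dots,K$, with rewards $0=r_0\le r_1\le\dots\le r_K\le1$. Type $i$ accepts action $j$ if and only if $j\le i$. We write $[i,j)$ for the set of types $\{i,\dots,j-1\}$.

A \emph{model} is a pair $\psi=(\mu,p)$, where $\mu$ is a distribution on types with $\mu_i>0$ for $i\ge1$. A \emph{policy} chooses each action from the user's past actions and signals. Let $V(\pi,\mu,p)$ be the expected discounted reward of policy $\pi$ from one user. A deterministic optimal policy exists, because the deterministic policies form a compact product space on which $V$ is continuous.

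Fix a model and such a policy. A \emph{history} $h$ lists the actions and signals of the first rounds. Let $\lambda_h(i)$ be the probability that type $i$ generates $h$ and is still present. If $\lambda_h(i)>0$, we call $i$ \emph{compatible} with $h$. We then write $v_h(i)$ for its expected future reward, discounted from the end of $h$, and $S_h(i)$ for its conditional probability of never leaving.

\begin{definition}
A \emph{cell} $c=(h,[\ell,u))$ consists of a history and a maximal interval of compatible types that no action in $h$ separates. These types share a value $\lambda_c$ of $\lambda_h$ and have the same number of violations. The depth $t_c$ is the length of $h$, and $y_c$ is the next action. The cell is \emph{split} if $\ell<y_c<u$. The split is \emph{fatal} if its types already have $B$ violations.
\end{definition}

The cells form a tree with root $(\emptyset,[0,K))$. We write $a\preceq c$ if $a$ is $c$ or an ancestor of $c$. The four lemmas of this section are proved in Appendix~\ref{app:structure}.

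\begin{lemma}\label{lem:mono}
For every cell $(h,[\ell,u))$, the function $v_h$ is non-decreasing on $[\ell,u)$.
\end{lemma}

\begin{lemma}\label{lem:fatal}
The optimal policy can be chosen so that the action of a fatal split is repeated forever.
\end{lemma}

\begin{lemma}\label{lem:survive}
If all types compatible with $h$ are smaller than $u$, then for every $i_0<u$,
\[
r_{u-1}\sum_{i\ge i_0}\mu_i\lambda_h(i)S_h(i)\ \ge\ r_{i_0}\sum_{i\ge i_0}\mu_i\lambda_h(i).
\]
\end{lemma}

For each model $\psi$, fix a policy $\pi_\psi$ as in Lemma~\ref{lem:fatal}, defined on all signal sequences. For a split cell $c$ with history $h$, and for $1\le j<K$, put
\[
w_c=\frac{\lambda_c\gamma^{t_c}}H\big(v_h(y_c)-v_h(y_c-1)\big)\ge0,
\qquad
m_\psi(j)=\sum_{c:\ y_c=j,\ t_c<T}w_c .
\]
Sums involving $w_c$ always range over split cells. The vector $m_\psi$ records where the value of $\pi_\psi$ is sensitive to the distribution function.

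\begin{lemma}\label{lem:weights}
Every cell $a$ satisfies $\sum_{c\succeq a}w_c\le\lambda_a\gamma^{t_a}$. In particular, $\sum_jm_\psi(j)\le1$. Moreover, for $\psi=(\mu,p)$ and any distributions $\mu',\mu''$,
\[
|V(\pi_\psi,\mu',p)-V(\pi_\psi,\mu'',p)|\le H\sum_jm_\psi(j)\,\big|\mu'[0,j)-\mu''[0,j)\big|+HK\gamma^T .
\]
\end{lemma}

\section{The Regret and the $\delta$-regret}
We return to the original problem. Let $V^*$ be the supremum of the expected discounted reward from one user over all randomized policies. These policies may depend on $F$ and $p$.

\begin{definition}
The \emph{regret} $R(N)$ of an algorithm is $NV^*$ minus its expected total reward \eqref{eq:obj}.
\end{definition}

Fix the algorithm's random seed and the thresholds and coins of all users but one. The algorithm then treats the remaining user according to some policy. Hence no user yields more than $V^*$ in expectation, and $R(N)\ge0$.

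The $\delta$-regret of \cite{RFT} uses a benchmark $V^*_\delta$ in place of $V^*$, so that
\[
R_\delta(N)=R(N)+N(V^*_\delta-V^*).
\]
Under hard feedback, $V^*_\delta$ is the value of a policy, and so $R_\delta(N)\le R(N)$ for all $\delta\ge0$. Under soft feedback, $V^*_\delta$ comes from a recursion that reveals the residual patience and does not update the law of the threshold after silence. It need not be the value of a policy. If $V^*_\delta\le V^*$, then again $R_\delta(N)\le R(N)$. If $V^*_\delta>V^*$, then every algorithm has linear $\delta$-regret. Our upper bounds thus hold for the $\delta$-regret on every instance where sublinear $\delta$-regret is possible.

\section{Model Elimination with Late Probes}\label{sec:alg}
The algorithm uses a small exploration set to build a finite model. It serves all other users with optimal policies of plausible models, and it keeps learning from them. Below, $C_0$ is a sufficiently large absolute constant.

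\medskip\noindent\textit{Policy for the exploration set}

\begin{definition}
A \emph{frame} consists of a grid $0=x_0\le x_1<\dots<x_K=1$, weights $\nu_0,\dots,\nu_{K-1}\ge1/M$ of total $Z\le2$, and a number $\kappa\ge1$. Action $j$ stands for $x_j$, and type $i$ for a threshold in $[x_i,x_{i+1})$. With $\bar r=\lfloor Mr\rfloor/M$, the rewards are $r_0=0$ and $r_j=\bar r(x_j)$ for $j\ge1$. Let $\mathcal M$ be the set of distributions on types such that
\[
\mu_i\le\kappa\nu_i\ \text{ for all }i,\qquad \mu_i\ge\nu_i/\kappa\ \text{ for }i\ge1 .
\]
The frame is \emph{valid} if the true type distribution $\mu$ lies in $\mathcal M$ and $\max_\pi V(\pi,\mu,p)\ge V^*-(\kappa+1)H/M$.
\end{definition}

Note that $K\le2M$, and that true rewards are at least the rewards $r_j$.

The level sets of $\bar r$ divide $[0,1)$ into at most $M+1$ intervals, each closed on the left. We call them \emph{bins}. The exploration set has $M\tau$ users, where $\tau=\lceil C_0L\rceil$. Each receives the action $0$ for $M$ rounds, then the left endpoints of the bins in increasing order, and then the action $1$ until departure. At departure, the violations are exactly the $B+1$ largest actions played, counted with multiplicity. This reveals the user's bin, even if no signal was given.

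Now merge the bins from the top down, closing a group as soon as it contains at least $\tau$ of these users. The closed groups, in increasing order, are the types $1,\dots,K-1$, and $\nu_i$ is the fraction of exploration users in group $i$. The remaining bins, possibly none, form type $0$, with $\nu_0=1/M$. Set $\kappa=2$.

\begin{theorem}\label{thm:frame}
This frame is valid with probability at least $1-1/N$. If $F$ has a density with values in $[L_c,L_h]$, where $L_c>0$, then the \emph{uniform frame} $K=M$, $x_i=i/M$, $\nu_i=1/M$, $\kappa=\max\{L_h,1/L_c\}$ is valid.
\end{theorem}
\begin{proof}See Appendix~\ref{app:frame}.\end{proof}

\noindent\textit{Policy for the exploitation set}

Fix a frame. We place action $j$ at the \emph{knot} $\xi_j=\nu[0,j)$ and identify type $i$ with the \emph{segment} $[\xi_i,\xi_{i+1})$. Define the scales $d_k=2^k/M$ for $0\le k\le J$, where $J=\lceil\log_2(2M)\rceil$. Thus $2\le d_J<4$.

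Algorithm~\ref{alg:session} describes a session with one user. We also use a \emph{baseline session}, which draws a type $i$ uniformly, plays $i$ and $i+1$, and then plays $K$ until departure.

\begin{algorithm}[ht]
\caption{Session for a model $\psi$ (it ends as soon as the user leaves)}\label{alg:session}
\begin{enumerate}
\item Follow $\pi_\psi$ for $T$ rounds.
\item Draw $t\in\{0,\dots,T-1\}$ with probability proportional to $\gamma^t$, and draw $k\in\{0,\dots,J\}$ uniformly. Let $y$ be the action of round $t+1$. Draw a \emph{probe point} $z$ uniformly from $[\xi_y-d_k,\xi_y+d_k]$. If $z$ lies in the segment of a type $i$, play $i$ and then $i+1$.
\item Play $K$ until the user leaves.
\end{enumerate}
\end{algorithm}

At departure the platform knows which actions were violations. It records the interval $I$ of types consistent with these outcomes. Suppose all random draws of a session are fixed, including one uniform variable per round that determines the signal. If one type produces $I$, then every type in $I$ does. The possible records therefore form a random partition of $[0,K)$ into intervals. If $\Lambda(I)$ is the probability that $I$ is a part, then $I$ is recorded with probability $\Lambda(I)\mu(I)$.

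Let $\mathcal F$ be the space of continuous functions on $[0,Z]$ that are affine between knots and vanish at $0$ and $Z$. For $I=[i,j)$, write $\Delta_If=f(\xi_j)-f(\xi_i)$. The \emph{energy} of $f$ on a partition is $\sum_I(\Delta_If)^2/\nu(I)$. Its expectation is the quadratic form
\[
\En(f)=\sum_I\Lambda(I)\frac{(\Delta_If)^2}{\nu(I)} .
\]
Let $\En_\psi$ be this form for the session of $\psi$, computed with the feedback probabilities of $\psi$. Let $\En_0$ be the form of the baseline session. It is positive definite on $\mathcal F$, since every singleton is a part with positive probability.

A \emph{design} $\rho$ is a finitely supported distribution on models. To run it on a user, use the baseline session with probability $1/N$, and otherwise use the session of a model drawn from $\rho$. Define
\[
\En_\rho=\frac1N\En_0+\Big(1-\frac1N\Big)\sum_\psi\rho(\psi)\En_\psi,
\qquad
\omega_\rho(j)=\sup\{f(\xi_j):f\in\mathcal F,\ \En_\rho(f)\le1\},
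\]
and let $\Lambda_\rho$ be the same mixture of the weights $\Lambda$. Write $\En_\rho(\cdot,\cdot)$ for the associated inner product. Let $\phi_j\in\mathcal F$ satisfy $\En_\rho(\phi_j,f)=f(\xi_j)$ for all $f\in\mathcal F$, so that $\En_\rho(\phi_j)=\omega_\rho(j)^2$. We estimate $\mu[0,j)$ from a record $I$ by
\begin{equation}\label{eq:X}
X_j(I)=\frac{\xi_j}Z+\frac{\Delta_I\phi_j}{\nu(I)} .
\end{equation}
Its noise is controlled by $\omega_\rho(j)$. The next theorem is the core of the paper. It says that the optimal policies of any set of models can be evaluated simultaneously by running those same policies.

\begin{theorem}\label{thm:design}
Let $\underline p>0$ and let $\mathcal C\subseteq\mathcal M\times[0,1]\times[\underline p,1]$ be a nonempty set of models. There is a design $\rho$ supported in $\mathcal C$ such that
\begin{equation}\label{eq:design}
\sup_{\psi\in\mathcal C}\sum_jm_\psi(j)\,\omega_\rho(j)\le C_\kappa L^{3/2}\sqrt{H/\underline p},
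\end{equation}
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:design}.\end{proof}

It remains to estimate $p$. Each session supplies one Bernoulli$(p_2)$ sample, namely whether its first violation was signaled. It supplies one Bernoulli$(p_1)$ sample from its first accepted action, if there is one. The $M$ opening rounds of the exploration users supply at least $N$ further samples for $p_1$. For $s=1,2$, let $n_s$ be the current number of samples and $\hat p_s$ their mean. Put
\[
\hel^2(x,x')=(\sqrt x-\sqrt{x'})^2+(\sqrt{1-x}-\sqrt{1-x'})^2 .
\]

\begin{algorithm}[ht]
\caption{Model elimination on a given frame}\label{alg:main}
Start with $\mathcal C=\mathcal M\times[0,1]^2$. For batches of $n=1,2,4,\dots$ users, until none is left:
\begin{enumerate}
\item For each $s$ with $n_s>0$, delete the models $(\mu',p')$ with $\hel^2(p'_s,\hat p_s)>C_0L/n_s$. Set $n_*=\min\{n,n_1,n_2\}$ and $b=\lfloor n_*/(256C_0TL)\rfloor$.
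\item Choose a design $\rho$ supported in $\mathcal C$ for which the left side of \eqref{eq:design} is within $1$ of its infimum. Run it independently and in parallel on the users of the batch.
\item If $b\ge1$, form $\lfloor n/b\rfloor$ groups of $b$ users. Let $\hat G_j$ be a median of the group averages of $X_j$. Delete the models with $|\mu'[0,j)-\hat G_j|>\omega_\rho(j)\sqrt{8\kappa/b}$ for some $j$.
\end{enumerate}
If $\mathcal C$ becomes empty, use baseline sessions from then on.
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $F$, every $B\ge0$ and every $p\in[0,1]\times(0,1]$, the exploration set followed by Algorithm~\ref{alg:main} has regret
\[
R(N)\le CH^2L^{5/2}\sqrt{N/p_2}.
\]
The algorithm needs to know only $N$, $B$, $\gamma$ and $r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

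The exploration set adds $O(\sqrt N+B)$ rounds to the waiting time. Under the assumptions of \cite{RFT}, with known density bounds, it can be omitted.

\begin{theorem}\label{thm:wait}
Suppose that $r(1/2)>0$ and that $F$ has a density with values in a known interval $[L_c,L_h]$, where $L_c>0$. Then Algorithm~\ref{alg:main} on the uniform frame satisfies the bound of Theorem~\ref{thm:main}, with $C$ depending only on $L_c$, $L_h$ and $r(1/2)$. No user waits more than $(T+B+3)\log_2N$ rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:wait}.\end{proof}

The exponent $1/2$ cannot be improved, even for Lipschitz instances.

\begin{theorem}\label{thm:lower}
There is a $\frac32$-Lipschitz reward function with the following property. For all $N$, $B$, $\gamma$ and $p$, and every algorithm, some $3$-Lipschitz distribution function $F$ gives $R(N)\ge\sqrt N/96$. This holds even if $p$ is known.
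\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Merits and limits of the algorithm}
Only $O(\sqrt N\log N)$ users are placed in the exploration set, and none in Theorem~\ref{thm:wait}. For fixed $\gamma$ and the budgets allowed in \cite{RFT}, the waiting time in Theorem~\ref{thm:wait} is $O(B\log N)$, which is one logarithmic factor above their $O(B)$.

The guarantee is statistical, and we do not claim that the policies or the design can be computed in polynomial time. Also, every session ends by exhausting the user's patience. After round $T$ this costs at most $HN^{-2}$ in the objective \eqref{eq:obj}, but it would matter under an objective that values retention for its own sake.

\subsection{Key technical contributions}
The proof links the places where a policy is sensitive to the places where it retains users. By Lemma~\ref{lem:mono}, the sensitivities are non-negative and sum to at most one, however large the decision tree is. Each sensitivity comes from a split. After a fatal split, the types just above it stay, by Lemma~\ref{lem:fatal}. After any other split, the types just below it complain with probability $p_2$, and a constant fraction of those who complain stay, by Lemma~\ref{lem:survive}. Neither statement deteriorates with $B$. Individual thresholds may still be hidden, so we combine these averaged guarantees across all scales by a chaining argument.

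\section{Conclusion}
For fixed discounting and feedback probabilities, sequential choice bandits with feedback have minimax regret $\tilde\Theta(\sqrt N)$ at every patience budget. The optimal dependence on $\gamma$ and $p_2$ remains open, as do the logarithmic factors. It would also be useful to have an efficient algorithm, and a short waiting time without any assumption on $F$.

\appendix
\section{Theorems and Proofs}
Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

\subsection{Proofs of Lemmas \ref{lem:mono}--\ref{lem:weights}}\label{app:structure}
Put $W_h=\sum_i\mu_i\lambda_h(i)v_h(i)$. By optimality, no other continuation from $h$, randomized or not, has a larger weighted value than $W_h$.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $i-1$ and $i$ belong to the cell. Change the continuation from $h$ as follows: whenever the policy asks for action $i$, play $i+1$, and pass the resulting signal to the policy. Every type other than $i$ has the same outcomes as before and earns at least as much. Type $i$ now has the outcomes that type $i-1$ had. The two types have the same residual patience, so type $i$ now earns $v_h(i-1)$. Since $\mu_i\lambda_h(i)>0$, optimality gives $v_h(i)\ge v_h(i-1)$.
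\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fatal}]
Suppose that action $y$ makes a fatal split at $h$. A lower type has at least as many violations as a higher one, so all compatible types below $y$ leave. Write $W_h=g+\gamma W'$, where $g=r_y\sum_{i\ge y}\mu_i\lambda_h(i)$ and $W'$ is the weighted continuation value of the types $i\ge y$.

For these types the round uses no patience, and its signal has the same law for all of them. The platform could skip the round, draw that signal itself, and earn at least $W'$ from $h$. Hence $W'\le W_h$, and so $W_h\le Hg$. But $Hg$ is the value of repeating $y$ forever. We may therefore switch to repetition at the first fatal split along every history. No further split occurs after such a switch.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
Let $h'$ be $h$ or an extension of $h$, and let $g$ be the weighted reward of the next round. Then $W_{h'}=g+\gamma\sum_{h''}W_{h''}$, where $h''$ ranges over the one-round extensions of $h'$. Repeating the next action forever gives $Hg$, so $g\le(1-\gamma)W_{h'}$. It follows that $\sum_{h''}W_{h''}\ge W_{h'}$. Iterate this inequality, use $v_{h''}\le Hr_{u-1}$, and let the number of iterations tend to infinity. We obtain
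\begin{equation}\label{eq:sub}
W_{h'}\le Hr_{u-1}\sum_i\mu_i\lambda_{h'}(i)S_{h'}(i).
\end{equation}

Starting from $h$, stop at the first history $h'$ whose next action makes some compatible type $i\ge i_0$ leave. That action also makes every compatible type below $i_0$ leave. So only types $i\ge i_0$ contribute to the right side of \eqref{eq:sub}. Comparison with the constant action $i_0$ gives $W_{h'}\ge Hr_{i_0}\sum_{i\ge i_0}\mu_i\lambda_{h'}(i)$. Hence the claimed inequality holds at each stopping history. A user of type at least $i_0$ who reaches no stopping history never leaves. Summing over the stopping histories and this remaining event proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $a=(h,[\ell,u))$ and $\ell<j<u$. Run types $j-1$ and $j$ from $h$ with the same coins. Their histories and rewards agree until action $j$ is first played. At that moment they occupy a cell that is split at $j$. Hence
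\[
\lambda_a\gamma^{t_a}\big(v_h(j)-v_h(j-1)\big)=H\sum_{c\succeq a,\ y_c=j}w_c .
\]
Summing over $j$ gives the first claim, because $0\le v_h\le H$.

For type $j$, the cells split at $j$ are disjoint events, so their $\lambda_c$ sum to at most one. At the root we thus have $0\le v_\emptyset(j)-v_\emptyset(j-1)\le Hm_\psi(j)+H\gamma^T$. Summation by parts in $\sum_i(\mu'_i-\mu''_i)v_\emptyset(i)$ gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frame}}\label{app:frame}
We first show that a grid loses at most $H(\epsilon+1/M)$ if
\begin{equation}\label{eq:fine}
\mu_0\le\epsilon,\qquad \mathbf P\big(x_i\le\theta<x_{i+1},\ \bar r(\theta)>r_i\big)\le\epsilon\quad\text{for all }i\ge1,
\end{equation}
and $\mu_i>0$ for $i\ge1$. Let $Q$ be the quantile function of $F$, extended by $Q(s)=-1$ for $s\le0$. For $i\ge1$, draw $U_i$ uniformly between $\mu[0,i)$ and $\mu[0,i+1)$, and define the virtual threshold $\tilde\theta_i=Q(U_i-\epsilon)$. Put $\tilde\theta_0=-1$. The virtual thresholds are non-decreasing in $i$.

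Whenever $\tilde\theta_i\ge0$, we have $\bar r(\tilde\theta_i)\le r_i$. Otherwise all quantiles between $U_i-\epsilon$ and $\mu[0,i+1)$ would belong to the event in \eqref{eq:fine}, and these have measure greater than $\epsilon$.

Given any policy for the original problem, replace each requested action $y$ by the least $j$ with $\tilde\theta_j\ge y$, or by $K$ if there is none. Type $i$ accepts exactly when $y\le\tilde\theta_i$, and then the reward is $r_j\ge\bar r(\tilde\theta_j)\ge r(y)-1/M$. The virtual threshold of a random user is distributed as $Q(U-\epsilon)$ with $U$ uniform on $(0,1)$. This law is within total variation distance $\epsilon$ of $F$. The loss is therefore at most $H(\epsilon+1/M)$.

For the uniform frame, $\mu\in\mathcal M$ and \eqref{eq:fine} holds with $\epsilon=\kappa/M$. So that frame is valid.

For the empirical frame, consider a union $A$ of consecutive bins, with probability $F(A)$ and empirical frequency $\hat F(A)$. We use the multiplicative Chernoff bounds. If $F(A)\ge1/(2M)$, then $\hat F(A)/F(A)\in[\frac12,2]$ except with probability $2e^{-\tau/16}$. If $F(A)<1/(2M)$, then $\hat F(A)<1/M$ except with probability $e^{-\tau/6}$. There are at most $(M+1)^2$ such unions. So with probability at least $1-1/N$, all of them satisfy
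\[
\hat F(A)\ge1/M\ \Rightarrow\ F(A)/\hat F(A)\in[\tfrac12,2],
\qquad
\hat F(A)<1/M\ \Rightarrow\ F(A)\le2/M .
\]
The first implication applies to each closed group. The second applies to type $0$ and to each closed group without its lowest bin. Hence $\mu\in\mathcal M$, and \eqref{eq:fine} holds with $\epsilon=2/M$. \qed

\subsection{Proof of Theorem \ref{thm:design}}\label{app:design}
\paragraph{Local energies.}
Say that a partition \emph{resolves} a point if the point is an endpoint of a part or lies in the segment of a singleton part. If it resolves both $z$ and $z'$, then
\begin{equation}\label{eq:cs}
(f(z)-f(z'))^2\le|z-z'|\cdot(\text{energy of $f$ on the partition}).
\end{equation}
Indeed, let $\tilde f$ interpolate $f$ linearly over each part. The energy equals $\int(\tilde f')^2$, and $\tilde f=f$ at resolved points. So \eqref{eq:cs} is the Cauchy--Schwarz inequality.

Fix $\psi=(\mu,p)\in\mathcal C$, and consider from now on only cells of depth less than $T$. Continuing the session from a cell $a$, with the probe point fixed at $z$, gives a random partition of the interval of $a$. Let $\En_a^z(f)$ be its expected energy, and put
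\[
\En_a=\sum_{k=0}^J\frac1{2d_k}\int_{|z-\xi_{y_a}|\le d_k}\En_a^z\,dz,
\qquad
\Nn_c=\sum_{a\preceq c}\En_a .
\]
Step 2 of the session selects $t$ with probability at least $\gamma^t/H$. For a fixed type, the cells of depth $t$ that contain it are disjoint events of probabilities $\lambda_a$. Computing $\Lambda(I)$ as the probability that a fixed type in $I$ produces $I$, we get
\[
\En_\psi\ge\frac1{H(J+1)}\sum_a\gamma^{t_a}\lambda_a\En_a .
\]
By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:load}
\sum_cw_c\Nn_c=\sum_a\En_a\sum_{c\succeq a}w_c\le H(J+1)\En_\psi .
\end{equation}

\paragraph{Reference measures.}
Divide the types into \emph{blocks}. One block consists of the types with $r_i=0$. The others are the nonempty sets $\{i:2^s/M\le r_i<2^{s+1}/M\}$ for integers $s\ge0$. Blocks are intervals. Let $E$ be the set of knots that are endpoints of blocks. Then $0,Z\in E$ and $|E|\le CL$.

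Let $\sigma_0$ be counting measure on the knots, and let $\sigma_J=\delta_0+\delta_Z$. For $0<k<J$, define on $[0,Z]$
\[
\sigma_k(dz)=\frac{dz}{d_k}+\sum_{e\in E}\Big(\delta_e(dz)+\frac{dz}{\max\{|z-e|,1/M\}}\Big).
\]
These measures do not depend on $\psi$. Their total masses satisfy $|\sigma_k|\le3/d_k+CL^2$. Since the $d_k$ grow geometrically and are less than $4$,
\begin{equation}\label{eq:mass}
\sum_{k<J}\sqrt{d_k|\sigma_k|}\le CL .
\end{equation}

\begin{lemma}\label{lem:spread}
Let $c$ be a cell split at $y$, with $r_y>0$. There are probability measures $\beta_{c,0},\dots,\beta_{c,J}$ such that $\beta_{c,0}=\delta_{\xi_y}$ and, for all $k$ and all $f\in\mathcal F$,
\[
\beta_{c,k}\le C\sigma_k,
\qquad
\int\big(f-f(\xi_y)\big)^2d\beta_{c,k}\le\frac{Cd_k}{p_2}\,\Nn_c(f).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. By Lemma~\ref{lem:fatal}, no proper ancestor of $c$ has a fatal split.

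\emph{Case 1: the split of $c$ is not fatal.} List the successive lower ends of the cells from the root to $c$, followed by $y$, as $0=\ell_0<\ell_1<\dots<\ell_{\bar q}=y$. For $q\ge1$, the \emph{piece} $[\ell_{q-1},\ell_q)$ is the lower part of a non-fatal split at a cell $a_q\preceq c$. These cells are distinct. Put $\zeta_q=\xi_{\ell_q}$.

Every partition obtained from $a_q$ resolves $\zeta_{q-1}$ and $\zeta_q$. So \eqref{eq:cs} gives $(f(\zeta_q)-f(\zeta_{q-1}))^2\le(\zeta_q-\zeta_{q-1})\En_{a_q}(f)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:spine}
(f(\zeta_q)-f(\xi_y))^2\le(\xi_y-\zeta_q)\Nn_c(f),\qquad 0\le q\le\bar q .
\end{equation}
We can therefore take $\beta_{c,J}=\delta_0$.

Let $0<k<J$. If $\xi_y\in E$, take $\beta_{c,k}=\delta_{\xi_y}$. Otherwise $y-1$ and $y$ lie in one block of positive rewards. Let $e$ be its left endpoint, so that $\xi_y-e\ge1/M$.

Let $h_q$ be the history of $a_q$ followed by the action $\ell_q$ and a negative signal. All types compatible with $h_q$ are below $\ell_q$, and $\lambda_{h_q}$ is constant and positive on piece $q$. Put $\alpha=1/(4\kappa^2)$. Call a type $i$ of piece $q$ \emph{good} if $S_{h_q}(i)\ge\alpha$.

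Suppose $[i_0,\ell_q)$ is contained in both piece $q$ and the block. Then $i_0\ge1$ and $r_{i_0}\ge r_{\ell_q-1}/2>0$. With sums over $[i_0,\ell_q)$, Lemma~\ref{lem:survive} and the definition of $\mathcal M$ give
\[
\sum\nu_iS_{h_q}(i)\ge\frac1\kappa\sum\mu_iS_{h_q}(i)\ge\frac1{2\kappa}\sum\mu_i\ge2\alpha\sum\nu_i .
\]
So good types carry at least a fraction $\alpha$ of the $\nu$-weight of $[i_0,\ell_q)$. Let $G$ be the union of the segments of good types. Adding over the pieces, we obtain
\begin{equation}\label{eq:dense}
|G\cap[z,\xi_y]|\ge\alpha(\xi_y-z)
\end{equation}
at every knot $z\in[e,\xi_y]$. Both sides are affine between knots, so \eqref{eq:dense} holds for all $z\in[e,\xi_y]$.

Put $d=\min\{d_k,\xi_y-e\}$, and let $\beta_{c,k}$ be uniform on $G\cap[\xi_y-d,\xi_y]$. Its density is at most $1/(\alpha d)$. On that set the density of $\sigma_k$ is at least $1/d$: use its first term if $d=d_k$, and its term for $e$ otherwise. Hence $\beta_{c,k}\le\sigma_k/\alpha$.

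Let $z$ lie in the segment of a good type $i$ of piece $q=q(z)$. Starting from $a_q$, type $i$ is present after round $T$ with probability at least $p_2\alpha$. In that event, the probe at $z$ makes $\{i\}$ a part. By \eqref{eq:cs},
\[
(f(z)-f(\zeta_q))^2\le\frac{\zeta_q-z}{\alpha p_2}\,\En^z_{a_q}(f).
\]
For $\beta_{c,k}$-almost every $z$ we have $\xi_y-d\le z\le\zeta_{q(z)}\le\xi_y$. Therefore
\[
\int\big(f(z)-f(\zeta_{q(z)})\big)^2\beta_{c,k}(dz)
\le\frac1{\alpha^2p_2}\sum_q\int_{|z-\zeta_q|\le d_k}\En^z_{a_q}(f)\,dz
\le\frac{2d_k}{\alpha^2p_2}\Nn_c(f).
\]
Together with \eqref{eq:spine}, this proves the lemma in Case 1.

\emph{Case 2: the split of $c=(h,[\ell,u))$ is fatal.} The policy repeats $y$, so all types in $[y,u)$ are present after round $T$. Let $k\ge1$.

If $d_k\le\xi_u-\xi_y$, then $k<J$, and we let $\beta_{c,k}$ be uniform on $[\xi_y,\xi_y+d_k)$. Thus $\beta_{c,k}\le\sigma_k$. For $z$ in this interval, \eqref{eq:cs} gives $(f(z)-f(\xi_y))^2\le d_k\En^z_c(f)$. The required integral is then at most $2d_k\En_c(f)$.

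If $d_k>\xi_u-\xi_y$, then $(f(\xi_u)-f(\xi_y))^2\le d_k\En_c(f)$, because both points are always resolved. If $u=K$, take $\beta_{c,k}=\delta_Z$. Otherwise some proper ancestor $a$ of $c$ is split at $u$. That split is not fatal, $r_u>0$, and $\Nn_a\le\Nn_c$. Take $\beta_{c,k}=\beta_{a,k}$ from Case 1.
\end{proof}

\paragraph{Chaining.}
We now show that \emph{every} design $\rho$ supported in $\mathcal C$ satisfies
\begin{equation}\label{eq:diag}
\sum_\psi\rho(\psi)\sum_jm_\psi(j)\omega_\rho(j)\le CL^{3/2}\sqrt{H/\underline p}.
\end{equation}
Regard the cells of different models as distinct, and give a split cell $c$ of $\psi$ the weight $P(c)=\rho(\psi)w_c$. Discard the cells of weight zero. The remaining weights sum to at most one. They belong to cells with $r_{y_c}>0$, since type $y_c$ earns nothing otherwise. So Lemma~\ref{lem:spread} applies to them.

For a measure $\beta$, let $\|\beta\|=\sup\{\int f\,d\beta:f\in\mathcal F,\ \En_\rho(f)\le1\}$. Put $\Phi_k=\sum_cP(c)\|\beta_{c,k}\|$. Then $\Phi_0$ is the left side of \eqref{eq:diag}. Also $\Phi_J=0$, since functions in $\mathcal F$ vanish at $0$ and $Z$.

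Fix $k<J$. Let $\Pi$ be the measure on triples $(c',z,z')$ given by $P(c')\beta_{c',k}(dz)\beta_{c',k+1}(dz')$. By Lemma~\ref{lem:spread} and \eqref{eq:load}, every $f$ with $\En_\rho(f)\le1$ satisfies
\[
\int(f(z)-f(z'))^2d\Pi\le D_k,\qquad\text{where }D_k=Cd_kHL/\underline p .
\]
Let $\varphi_c\le C$ be the density of $\beta_{c,k}$ with respect to $\sigma_k$. Put $\varphi=\sum_cP(c)\varphi_c$ and $g_c=\varphi_c/\varphi$, with $0/0=0$. The $z$-marginal of $\Pi$ is $\varphi\,d\sigma_k$, so
\[
\int f\,d\beta_{c,k}=\int g_c(z)f(z')\,d\Pi+\int g_c(z)\big(f(z)-f(z')\big)\,d\Pi .
\]
Integrate out $z'$ in the first term, apply Cauchy--Schwarz to the second, and take the supremum over $f$. This gives
\[
\|\beta_{c,k}\|\le\int g_c(z)\|\beta_{c',k+1}\|\,d\Pi+\Big(D_k\int\frac{\varphi_c^2}{\varphi}\,d\sigma_k\Big)^{1/2}.
\]
Multiply by $P(c)$ and sum over $c$. We have $\sum_cP(c)g_c\le1$ and $\sum_cP(c)\varphi_c^2/\varphi\le C$. One more use of Cauchy--Schwarz yields
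\[
\Phi_k\le\Phi_{k+1}+C\sqrt{D_k|\sigma_k|}.
\]
Summing over $k$ and using \eqref{eq:mass} proves \eqref{eq:diag}.

\paragraph{From the average to the supremum.}
Since $\En_\rho\ge\En_0/N$, the numbers $\omega_\rho(j)$ have a finite upper bound $\bar\omega$ that does not depend on $\rho$. The vectors $m_\psi$ lie in a bounded subset of $\mathbb R^{K-1}$. Choose a finite set $\mathcal C'\subseteq\mathcal C$ whose vectors approximate all of them within $1/\bar\omega$ in the $\ell_1$ norm.

On the simplex of designs supported in $\mathcal C'$, each function $u_\psi(\rho)=\sum_jm_\psi(j)\omega_\rho(j)$ is continuous. Map $\rho$ to the set of designs supported on the maximizers of $u_\psi(\rho)$ over $\psi\in\mathcal C'$. This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\rho$. At that point, $\max_{\psi\in\mathcal C'}u_\psi(\rho)$ equals the average in \eqref{eq:diag}. Passing from $\mathcal C'$ to $\mathcal C$ adds at most $1$. \qed

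\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The exploration set costs at most $HM\tau\le CHL\sqrt N$. This proves the theorem if $M\tau\ge N$, so assume $M\tau<N$. An event of probability $O(1/N)$ adds $O(H)$ to the regret. By Theorem~\ref{thm:frame}, we may thus restrict attention to valid frames. Let $(\mu,p)$ be the true model.

\paragraph{Changing the feedback probabilities.}
Suppose that $\hel^2(p_s,p'_s)\le\eta^2$ for $s=1,2$. Consider an experiment that uses at most $t$ signals, with adaptively chosen actions. By induction on $t$, the Hellinger affinity of its laws under $p$ and $p'$ is at least $(1-\eta^2/2)^t$. Their total variation distance is therefore at most
\begin{equation}\label{eq:tv}
\big(1-(1-\eta^2/2)^{2t}\big)^{1/2}\le\eta\sqrt t .
\end{equation}
In particular, for every policy $\pi$ and distribution $\mu'$,
\begin{equation}\label{eq:pvalue}
|V(\pi,\mu',p)-V(\pi,\mu',p')|\le H(\eta\sqrt T+\gamma^T).
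\end{equation}

\paragraph{The true model is not deleted.}
Order the samples for $p_s$ by user and then by round. Whether a round supplies a sample is determined before its coin is tossed. So the samples form an initial segment of an i.i.d.\ Bernoulli$(p_s)$ sequence. The quantity $\hel^2$ is at most the Kullback--Leibler divergence. By Chernoff's bound, the mean $\hat p$ of the first $t$ terms therefore has $\hel^2(p_s,\hat p)>C_0L/t$ with probability at most $2N^{-C_0}$. A union bound over $t\le N(M+1)$ shows that Step 1 ever deletes the true model with probability at most $1/N$.

Now condition on the past at Step 2 of a batch with $b\ge1$, and suppose the true model is in $\mathcal C$. By the triangle inequality for $\hel$, every $(\mu',p')\in\mathcal C$ satisfies
\begin{equation}\label{eq:eta}
\hel^2(p_s,p'_s)\le4C_0L/n_s\le\eta^2,\qquad\text{where }\eta^2=4C_0L/n_* .
\end{equation}

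Consider an ideal experiment in which types have the true law $\mu$, but the signals in the session of each model follow that model's feedback probabilities. Its record has the law $\Lambda_\rho(I)\mu(I)$. Define $g\in\mathcal F$ by $g(\xi_j)=\mu[0,j)-\xi_j/Z$, so that $\mu(I)=\Delta_Ig+\nu(I)/Z$. The sum of $\Delta_I\phi_j$ over any partition is zero. Hence, in the ideal experiment, the estimator \eqref{eq:X} satisfies
\[
\mathbf EX_j=\frac{\xi_j}Z+\En_\rho(\phi_j,g)+\frac1Z\sum_I\Lambda_\rho(I)\Delta_I\phi_j=\mu[0,j).
\]
Since $\mu(I)\le\kappa\nu(I)$, its variance is at most $\kappa\En_\rho(\phi_j)=\kappa\omega_\rho(j)^2$. By Chebyshev's inequality, a group average errs by more than $\omega_\rho(j)\sqrt{8\kappa/b}$ with probability at most $1/8$.

The records of a group depend on at most $bT$ signals. By \eqref{eq:tv} and the choice of $b$, their real and ideal laws are within total variation distance $\eta\sqrt{bT}\le1/8$. So each real group errs with probability at most $1/4$. There are at least $C_0L$ independent groups. By Hoeffding's inequality, the median errs with probability at most $N^{-C_0/8}$. A union bound over $j$ and the batches shows that the true model is never deleted, except with probability $2/N$. We assume this from now on.

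\paragraph{Regret of a batch.}
Every batch of size $n\ge2$ has $n_1\ge N$ and $n_2\ge n-1$, and hence
\begin{equation}\label{eq:nstar}
n_*\ge n/C .
\end{equation}
Let $n_0=C'(TL+L/p_2)$, with $C'$ a sufficiently large constant. Consider a complete batch of size $n\ge n_0$. Then $b\ge n/(CTL)$ and $\eta^2\le CL/n\le p_2/4$. So every model in $\mathcal C$ has $p'_2\ge p_2/4$, and Theorem~\ref{thm:design} applies with $\underline p=p_2/4$.

Let $\psi'=(\mu',p')$ survive this batch. For every $j$,
\[
|\mu'[0,j)-\mu[0,j)|\le2\omega_\rho(j)\sqrt{8\kappa/b}\le C\omega_\rho(j)L\sqrt{H/n}.
\]
Apply Lemma~\ref{lem:weights} and \eqref{eq:design} to the true model and to $\psi'$. In both cases, exchanging $\mu$ and $\mu'$ changes the value by at most
\[
\epsilon_n=\frac{CH^2L^{5/2}}{\sqrt{p_2n}} .
\]
The right side of \eqref{eq:pvalue} is also at most $\epsilon_n$. With $\pi^*=\pi_{(\mu,p)}$, we conclude that
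\begin{align*}
V(\pi^*,\mu,p)&\le V(\pi^*,\mu',p)+\epsilon_n\le V(\pi^*,\mu',p')+2\epsilon_n\le V(\pi_{\psi'},\mu',p')+2\epsilon_n\\
&\le V(\pi_{\psi'},\mu,p')+3\epsilon_n\le V(\pi_{\psi'},\mu,p)+4\epsilon_n .
\end{align*}
So each of the at most $2n$ users of the next batch has expected regret at most
\[
4\epsilon_n+(\kappa+1)H/M+H\gamma^T+H/N .
\]
The last three terms account for the frame, the rounds after $T$, and the baseline session.

Summing over the dyadic values of $n$ gives $CH^2L^{5/2}\sqrt{N/p_2}$. The batches not covered by this argument contain at most $4n_0$ users. They cost at most $H\min\{N,4n_0\}\le2H\sqrt{Nn_0}$, which is within the same bound. \qed

\subsection{Proof of Theorem \ref{thm:wait}}\label{app:wait}
A session lasts at most $T+B+3$ rounds, and at most $\log_2N$ batches precede the last one. This gives the waiting time.

For the regret, constants may now depend on $\kappa$ and $r(1/2)$. We may assume that $N$ exceeds such a constant, since $R(N)\le HN$. The uniform frame is valid. The only other use of the exploration set in Appendix~\ref{app:main} was to supply samples for $p_1$. So it suffices to prove \eqref{eq:nstar} for the batches of size at least $n_0$.

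Put $\chi=r(1/2)/(6\kappa)$. Under any $\mu'\in\mathcal M$, the constant action $\lceil M/2\rceil$ has reward at least $r(1/2)/2$ and is accepted with probability at least $1/(3\kappa)$. So $V(\pi_{\psi'},\mu',p')\ge H\chi$ for every $\psi'=(\mu',p')\in\mathcal C$. Under $\psi'$, the policy $\pi_{\psi'}$ therefore has an accepted action within $T$ rounds with probability at least $\chi-\gamma^T\ge\chi/2$.

This probability does not involve $p'_1$. In a batch of size $n\ge n_0/2$, the first inequality of \eqref{eq:eta} gives $\hel^2(p_2,p'_2)\le8C_0L/n$. By \eqref{eq:tv}, replacing $p'_2$ by $p_2$ changes the probability by at most $\chi/4$, provided $C'$ is large. Replacing $\mu'$ by $\mu$ loses at most a factor $\kappa^2$, because here $\mu_i\ge\nu_i/\kappa$ for all $i$.

Allowing for baseline sessions, each user of the batch supplies a sample for $p_1$ with probability at least $\chi/(8\kappa^2)$, independently given the past. By Chernoff's bound, a complete batch supplies at least $\chi n/(16\kappa^2)$ samples, except with probability $N^{-2}$. This gives \eqref{eq:nstar} for the next batch, with a constant that does not depend on $C'$. A union bound over the batches completes the proof. \qed

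\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $r$ equal $\frac12$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$, and let it be affine in between. A \emph{low} user has a threshold uniform on $(0,\frac13)$, and a \emph{high} user has a threshold uniform on $(\frac23,1)$. Under $F_q$, a user is high with probability $q$.

Write the expected rewards of a policy from a low and a high user as $H/2-A$ and $H/2+D$. Then $A\ge0$ and $D\le H/2$, and the value of the policy is $H/2+qD-(1-q)A$. Let $\Gamma$ be the supremum of $D/A$ over policies whose first action is at least $\frac23$. These policies have $A\ge\frac12$, and the constant action $\frac23$ has $D=A$. So $1\le\Gamma\le H$.

We claim that every policy has $D\le\Gamma A$. Draw a virtual low threshold and a virtual high threshold. Replace each requested action by $0$ if both would accept it, by $\frac23$ if only the high one would, and by $1$ otherwise. This preserves $A$ and does not decrease $D$. Before the first nonzero action, both kinds of user yield $\frac12$ per round, keep their patience, and emit signals with the same law. Let $t$ be the number of these rounds. The new policy has the pair $\mathbf E[\gamma^t(A',D')]$, where $(A',D')$ belongs to a policy whose first action is at least $\frac23$, and the term is zero if $t=\infty$. The claim follows.

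Let $\epsilon=1/(2\sqrt N)$, and define $q_\pm$ by $q_\pm/(1-q_\pm)=(1\pm\epsilon)/\Gamma$. Then $1-q_\pm\ge\frac13$. Under $F_{q_\pm}$, the value of a policy is
\[
\frac H2+(1-q_\pm)\Big(\frac{(1\pm\epsilon)D}\Gamma-A\Big)\le\frac H2\pm(1-q_\pm)\epsilon A .
\]
Under $F_{q_-}$, the constant action $0$ gives $V^*\ge H/2$. Under $F_{q_+}$, policies approaching the supremum $\Gamma$ give $V^*\ge H/2+(1-q_+)\epsilon/2$. Hence a policy with $A\ge\frac14$ has regret at least $\epsilon/12$ under $F_{q_-}$. A policy with $A<\frac14$ has regret at least $\epsilon/12$ under $F_{q_+}$.

The policy applied to user $n$ is determined by the algorithm's seed and the thresholds and coins of the other users. The log-odds of $q_+$ and $q_-$ differ by at most $3\epsilon$, so $\mathrm{KL}(F_{q_+}\|F_{q_-})\le(3\epsilon)^2/8$. By Pinsker's inequality, the two laws of these data are within total variation distance $\sqrt{9N\epsilon^2/16}<\frac12$. The regrets from user $n$ under the two distributions thus sum to at least $\epsilon/24$. Summing over $n$, one of the two distributions gives $R(N)\ge N\epsilon/48=\sqrt N/96$. \qed

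\end{document}
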